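\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cl}{{\cal L}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\zero}{{\mathbf{0}}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{On Margin Maximization in Fully-Connected Networks:\\ Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient flow on homogeneous neural networks is known to favor parameters with a large margin. \citet{vardi2022margin} showed that in fully-connected linear networks of any depth it converges in direction to a global optimum of the max margin problem in parameter space, whereas in depth-$2$ ReLU networks the limit can fail to be a local optimum. Their proofs rest on general convergence theorems, which require o-minimal structures and Kurdyka--{\L}ojasiewicz inequalities. In this paper, we prove both results from the differential equation itself, using only calculus and linear algebra. The linear case takes about a page and a half, including the existence of the limit direction, and holds under a necessary and sufficient hypothesis. The ReLU case takes about half a page. We also show in one paragraph that in fully-connected linear networks \emph{every} KKT point is a global optimum.
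\end{abstract}

\section{Introduction}

An overparameterized neural network can fit its training data in many ways, and its performance on new data depends on which of them the training algorithm selects. This preference is called the \emph{implicit bias} of the algorithm. For linear predictors trained with the exponential or the logistic loss, the selected direction is the one with the largest $\ell_2$ margin \citep{soudry2018implicit}, and much work has gone into extending this fact to deep networks.

For homogeneous networks, \citet{lyu2020gradient} and \citet{ji2020directional} proved that once the loss is small, the parameters converge in direction to a KKT point of the maximum margin problem in parameter space. \citet{vardi2022margin} asked whether this point is optimal. Their leading results settle the question for fully-connected networks: with linear activations the point is always a global optimum (their Theorem~3.1), and with ReLU activations it need not be a local one (their Theorem~3.2).

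The statements are elementary, but the proofs have deep prerequisites. Both invoke the directional convergence theorem of \citet{ji2020directional}, which is obtained from unbounded non-smooth Kurdyka--{\L}ojasiewicz inequalities for functions definable in an o-minimal structure. The linear case also invokes Proposition~4.4 of that paper, which identifies the limit of every layer and depends on a further theorem on gradient alignment.

In this work we remove these prerequisites. Our results are listed below, and Table~\ref{table:1} compares the ingredients of the proofs.

\vspace{0.3cm}
{\bf Fully-connected networks:}
\begin{itemize}
	\item We prove convergence in direction to a global optimum in linear networks of any depth and widths, for both losses, without citing any result on gradient flow. There are two new steps. First, a comparison of two derivatives shows that the first layer aligns with the maximum margin predictor, on every separable dataset. Second, when the layers have norm about $\rho$, each of the other layers rotates at speed $O(\dot\rho/\rho^2)$. This speed is integrable, so the direction converges.

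	\item We prove the negative result for ReLU networks, for the same dataset and the same set of initializations as \citet{vardi2022margin}, by following three monotone scalar quantities.
\end{itemize}

{\bf KKT points of linear networks:}
\begin{itemize}
	\item We show that in fully-connected linear networks the multipliers of any KKT point certify its global optimality. For a reader who takes convergence to a KKT point as given, this one paragraph replaces the rest of the original proof, including its use of Proposition~4.4.
\end{itemize}

Section~\ref{sec:preliminaries} sets up the problem and reviews the closest earlier proofs, and Appendix~\ref{app:related} credits further ideas that we use. Sections~\ref{sec:fully-connected} and~\ref{sec:kkt} contain the theorems and the ideas behind them. The complete proofs are in Appendix~\ref{app:proofs}. We do not revisit the results of \citet{vardi2022margin} on sparse weights, shared weights or per-layer margins.

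\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|l||c|c|c|}
\hline
 & \multicolumn{2}{c|}{\citet{vardi2022margin}} & This paper \\
 & Linear & ReLU & Thms.~\ref{thm:linear} and~\ref{thm:relu} \\
\hline\hline
Limit directions are KKT points & Cited & Cited & Not used \\
\hline
Directional convergence via o-minimality & Cited & Cited & Not used \\
\hline
Limits of the layers via gradient alignment & Cited & Not used & Not used \\
\hline
Conservation law between adjacent layers & Cited & Cited & Derived in one line \\
\hline
\end{tabular}
\end{center}
\caption{Earlier results used in the proofs.}
\label{table:1}
\end{table}

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notations.}
Vectors are written in bold, and $[n]=\{1,\ldots,n\}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix. A dot denotes a derivative in the time $t$. We write $O(f)$ for a scalar, vector or matrix of norm at most $Cf$, where $C$ may depend on the dataset, the architecture and the initialization, but not on $t$.

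\paragraph{Neural networks.}
A \emph{fully-connected linear network} of depth $m \geq 2$ has parameters $\btheta=[W_1,\ldots,W_m]$, where $W_l \in \reals^{d_l \times d_{l-1}}$, $d_0=d$ and $d_m=1$. It computes $\Phi(\btheta;\bx)=\inner{\bbeta,\bx}$, where $\bbeta=(W_m \cdots W_1)^\top$ is its \emph{predictor}. A \emph{depth-$2$ fully-connected ReLU network} has parameters $\btheta=[\bw_1,\ldots,\bw_k,\bv]$ and computes $\Phi(\btheta;\bx)=\sum_{j} v_j \sigma(\inner{\bw_j,\bx})$, where $\sigma(s)=\max\{0,s\}$. In both cases $\norm{\btheta}^2$ is the sum of the squares of all the weights.

\paragraph{Optimization problem and gradient flow.}
Given a dataset $\{(\bx_i,y_i)\}_{i=1}^n \subseteq \reals^d \times \{-1,1\}$, \emph{gradient flow} is the solution of
\[
	\dot\btheta=-\nabla \cl(\btheta)~, \qquad \cl(\btheta)=\sum_{i=1}^n \ell(y_i \Phi(\btheta;\bx_i))~.
\]
Throughout, $\ell$ is either the exponential loss $e^{-s}$ or the logistic loss $\log(1+e^{-s})$. In both cases $\ell$ and $-\ell'$ are positive and decrease to $0$, and
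\begin{equation}
\label{eq:tail}
	\tfrac12 e^{-s} \leq -\ell'(s) \leq e^{-s} \qquad \text{for all } s \geq 0~.
\end{equation}
All trajectories that we study stay in an open set where $\cl$ is smooth, so the convention for $\sigma'(0)$ is irrelevant. Along them $\dot\cl=-\norm{\dot\btheta}^2$. By Cauchy--Schwarz, $\norm{\btheta(t)-\btheta(0)}^2 \leq t \, \cl(\btheta(0))$, and hence there is no blow-up in finite time.

\paragraph{Convergence to a KKT point of the maximum-margin problem.}
The flow \emph{converges in direction} to $\tilde\btheta \neq \zero$ if $\btheta(t)/\norm{\btheta(t)} \to \tilde\btheta/\norm{\tilde\btheta}$. The maximum margin problem in parameter space is
\begin{equation}
\label{eq:problem}
	\min_\btheta \frac12 \norm{\btheta}^2 \quad \text{s.t.} \quad y_i \Phi(\btheta;\bx_i) \geq 1 \;\text{ for all } i \in [n]~.
\end{equation}
Its KKT conditions are recalled in Appendix~\ref{app:KKT}. The following theorem is the starting point of \citet{vardi2022margin}. None of the proofs in Appendix~\ref{app:proofs} uses it.

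\begin{theorem}[Special case of \citet{lyu2020gradient,ji2020directional}]
\label{thm:known}
	For the networks above, if $\cl(\btheta(t_0))<\ell(0)$ at some time $t_0$, then gradient flow converges in direction to a KKT point of Problem~\ref{eq:problem}.
\end{theorem}

For linear networks, \citet[Proposition~4.4]{ji2020directional} deduce from their general theory that the normalized layers converge to aligned rank-one matrices, whose product is the maximum margin predictor. \citet{yun2021unifying} give another proof of the statement about the predictor, which also starts from the general theory.

The closest work to ours in method is the earlier, elementary analysis of \citet{ji2019gradient}. They prove that the loss tends to zero and that the layers become nearly rank-one and aligned. Our Lemma~\ref{lem:rank one} and Step~1 in Appendix~\ref{app:linear} are condensed versions of their arguments. They also prove margin maximization, by tracking the part of $W_1$ that is orthogonal to the maximum margin predictor. That result holds for almost all datasets whose support vectors span the data, and it does not assert that $\btheta$ has a limit direction. Our Step~2 follows the same quantity but bounds it differently, which removes both restrictions on the data. Our Step~3 supplies the limit direction.

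\section{Fully-connected networks}
\label{sec:fully-connected}

We begin with the positive result, which contains Theorem~3.1 of \citet{vardi2022margin}. A dataset is \emph{linearly separable} if some $\bbeta$ has $y_i\inner{\bbeta,\bx_i}>0$ for all $i$.

\begin{theorem}
\label{thm:linear}
	Run gradient flow on a fully-connected linear network of depth $m \geq 2$, with the exponential or the logistic loss. Suppose that the dataset is linearly separable and that $\cl(\btheta(t_0))<n\ell(0)$ at some time $t_0$. Then the loss tends to zero, and $\btheta(t)$ converges in direction to a global optimum of Problem~\ref{eq:problem}.
\end{theorem}
\begin{proof}[Proof idea (details in Appendix~\ref{app:linear})]
	Let $\rho=\norm{W_m}$. The last layer has rank one, and a conservation law passes this property down the network: $W_l=\rho\,\bv_l\bv_{l-1}^\top+O(1)$ for time-dependent unit vectors $\bv_l$. It follows easily that $\rho$ and the smallest margin $q$ tend to infinity. If $\bu$ is the unit maximum margin predictor, then
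	\[
		\frac{d}{dt}\norm{W_1}^2 \leq \Big(1+\frac{n}{q}\Big) \frac{d}{dt}\norm{W_1\bu}^2~.
	\]
	So almost all the growth of $W_1$ is along $\bu$, and $\bv_0 \to \bu$. For $l \geq 2$, the velocity $\dot W_l$ is parallel to $W_l$ up to an error $O(\dot\rho/\rho)$, and hence $W_l/\norm{W_l}$ travels a finite distance. The limit is optimal by the AM--GM inequality.
\end{proof}

\begin{remark}[The hypothesis is necessary]
	If the network classifies all examples correctly at some time, then both assumptions of Theorem~\ref{thm:linear} hold. A flow that converges in direction to a feasible point of Problem~\ref{eq:problem} eventually classifies all examples correctly. Thus, the theorem covers every trajectory for which its conclusion is true.
\end{remark}

\begin{remark}[The threshold on the loss]
	\citet{vardi2022margin} write their hypothesis as $\cl(\btheta(t_0))<1$, and explain it as correct classification of all examples. For the exponential loss, $1=\ell(0)$, so this implication holds. For the logistic loss with the natural logarithm, the threshold should be read as $\ell(0)=\log 2$, as in the results that they cite. Otherwise $n=1$ and $\btheta(0)=\zero$ would give a stationary counterexample.
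\end{remark}

Next we turn to the negative result, which is Theorem~3.2 of \citet{vardi2022margin}.

\begin{theorem}
\label{thm:relu}
	Run gradient flow on a depth-$2$ fully-connected ReLU network with two hidden neurons, with the exponential or the logistic loss, on the inputs $\bx_1=(1,\frac14)$ and $\bx_2=(-1,\frac14)$ with labels $y_1=y_2=1$. Suppose that $\btheta(0)$ lies in the open set
	\[
		U=\big\{\btheta \;:\; v_1>0 \text{ and } \inner{\bw_1,\bx_i}>0>\inner{\bw_2,\bx_i} \text{ for } i=1,2 \big\}~.
	\]
	Then the loss tends to zero, and $\btheta(t)$ converges in direction to a point that satisfies the KKT conditions of Problem~\ref{eq:problem} but is not a local optimum.
\end{theorem}
\begin{proof}[Proof idea (details in Appendix~\ref{app:relu})]
	The second neuron never moves. Writing $\bw_1=(a,b)$, we find that $b$ and $v_1$ increase, $|a|$ does not increase, and $v_1^2-a^2-b^2$ is constant. These facts force $b \to \infty$ and $v_1/b \to 1$, which determines the limit direction. The KKT conditions and the failure of local optimality are then checked by substitution.
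\end{proof}

The example, the monotonicity observations and the improving perturbation are due to \citet{vardi2022margin}. The simplification is that monotonicity already gives the limit, so neither Theorem~\ref{thm:known} nor the verification of its hypothesis is needed.

\section{KKT points of linear networks}
\label{sec:kkt}

Theorem~\ref{thm:relu} shows that Theorem~\ref{thm:known} does not by itself imply optimality. In linear networks, the gap can be closed without any further reference to the dynamics.

\begin{theorem}
\label{thm:kkt}
	For a fully-connected linear network of depth $m \geq 2$ and any dataset, every KKT point of Problem~\ref{eq:problem} is a global optimum.
\end{theorem}
\begin{proof}[Proof idea (details in Appendix~\ref{app:kkt proof})]
	Feed the network the single input $\bz=\sum_i \lambda_i y_i \bx_i$, where $\lambda_i$ are the multipliers. Every feasible network outputs at least $\sum_i\lambda_i$, and the KKT point outputs exactly this value. By stationarity its layers have equal norms, and each layer stretches its input by its full norm. Hence no network of smaller norm has so large an output.
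\end{proof}

Together with Theorem~\ref{thm:known}, this gives a second proof of Theorem~3.1 of \citet{vardi2022margin}.

\appendix

\section{Additional related work}
\label{app:related}

The conservation laws that we derive are due to \citet{arora2018optimization} and \citet{du2018algorithmic}. Lemma~\ref{lem:hull} is the classical dual description of the maximum margin predictor, and \citet{ji2018risk} used this duality to analyze the direction of the iterates in logistic regression. Comparing the growth of a norm with the growth of a correlation, as we do in Step~2, goes back to the analysis of the perceptron \citep{novikoff1962convergence}.

\citet{gunasekar2018implicit} showed that the least value of $\norm{\btheta}^2$ among fully-connected linear networks with predictor $\bbeta$ is $m\norm{\bbeta}^{2/m}$. The lower bound is Eq.~\ref{eq:amgm} below, and it also concludes the proof in \citet{vardi2022margin}. Theorem~\ref{thm:kkt} is close in spirit to arguments of \citet{gunasekar2018implicit} and \citet{yun2021unifying}, who pass from stationarity of the limiting parameters to optimality of the limiting predictor. \citet{ergen2021revealing} used duality to describe the rank-one structure of optimal linear networks.

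For depth-$2$ nonlinear networks, \citet{lyu2021gradient} give conditions on the data under which the margin is globally maximized, as well as examples of suboptimal KKT points. The wider literature is surveyed in \citet{vardi2022survey}.

\section{Preliminaries on the KKT conditions}
\label{app:KKT}

A feasible point $\btheta$ of Problem~\ref{eq:problem} is a \emph{KKT point} if there are multipliers $\lambda_1,\ldots,\lambda_n \geq 0$ with the following properties:
\begin{enumerate}
	\item (Stationarity) $\btheta \in \sum_{i} \lambda_i y_i \, \partial^\circ \Phi(\btheta;\bx_i)$.
	\item (Complementary slackness) $\lambda_i=0$ whenever $y_i\Phi(\btheta;\bx_i)>1$.
\end{enumerate}
Here $\partial^\circ$ is the Clarke subdifferential in $\btheta$, namely, the convex hull of all limits of gradients along sequences of differentiability points that tend to $\btheta$. For linear networks it consists of the gradient alone.

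\section{Proofs}
\label{app:proofs}

In a linear network $y_i\Phi(\btheta;\bx_i)=\Phi(\btheta;y_i\bx_i)$. We therefore replace $\bx_i$ by $y_i\bx_i$ and assume that all labels are $1$.

\subsection{Auxiliary lemmas}

For a linear network, submultiplicativity and the AM--GM inequality give
\begin{equation}
\label{eq:amgm}
	\norm{\bbeta} \leq \prod_{l=1}^m \norm{W_l} \leq \big(\norm{\btheta}^2/m\big)^{m/2}~.
\end{equation}
Let $q_i=\inner{\bbeta,\bx_i}$, $p_i=-\ell'(q_i)>0$ and $\bz=\sum_i p_i\bx_i$. With empty products read as identity matrices, gradient flow is
\begin{equation}
\label{eq:flow}
	\dot W_l=(W_m \cdots W_{l+1})^\top \, (W_{l-1} \cdots W_1 \bz)^\top~, \qquad l \in [m]~.
\end{equation}

\begin{lemma}
\label{lem:hull}
	For a linearly separable dataset, there are a unit vector $\bu$ and $\gamma>0$ such that
	\[
		\min_i \inner{\bu,\bx_i}=\gamma~, \qquad \text{and} \qquad \min_i \inner{\bbeta,\bx_i} \leq \gamma \inner{\bbeta,\bu} \;\text{ for every } \bbeta \in \reals^d~.
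	\]
\end{lemma}
\begin{proof}
	By separability, the convex hull of the $\bx_i$ does not contain $\zero$. Let $\gamma\bu$ be its point of least norm. The second claim holds since $\gamma\bu$ is a convex combination of the $\bx_i$. Minimality gives $\inner{\bu,\bx_i-\gamma\bu} \geq 0$ for all $i$, so $\min_i\inner{\bu,\bx_i} \geq \gamma$. Equality follows by taking $\bbeta=\bu$ in the second claim.
\end{proof}

\begin{lemma}
\label{lem:rank one}
	Let $\rho=\norm{W_m}$. Along gradient flow there are unit vectors $\bv_l=\bv_l(t) \in \reals^{d_l}$, with $\bv_m=1$, such that $W_l=\rho\,\bv_l\bv_{l-1}^\top+O(1)$ for all $l \in [m]$. In particular, whenever $\rho \geq 1$,
	\begin{equation}
	\label{eq:product}
		W_k \cdots W_{j+1}=\rho^{k-j}\,\bv_k\bv_j^\top+O(\rho^{k-j-1}) \qquad \text{for } 0 \leq j<k \leq m~.
	\end{equation}
\end{lemma}
\begin{proof}
	Eq.~\ref{eq:flow} gives $\dot W_{l-1}W_{l-1}^\top=W_l^\top \dot W_l$, so $W_{l-1}W_{l-1}^\top-W_l^\top W_l$ is constant in time for $2 \leq l \leq m$.

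	We argue by downward induction, with the hypothesis $W_lW_l^\top=\rho^2\bv_l\bv_l^\top+O(1)$, which is exact for $l=m$. Write $W_l^\top\bv_l=r\bv_{l-1}$ with $r \geq 0$ and $\norm{\bv_{l-1}}=1$, and let $E=W_l-r\bv_l\bv_{l-1}^\top$. Then $E^\top\bv_l=\zero$, and hence
	\[
		W_l^\top W_l=r^2\,\bv_{l-1}\bv_{l-1}^\top+E^\top E~.
	\]
	By the hypothesis, both $r^2=\bv_l^\top W_lW_l^\top\bv_l$ and $\norm{W_l}^2=\mathrm{tr}(W_lW_l^\top)$ equal $\rho^2+O(1)$. Taking traces in the display gives $E=O(1)$. Also $|r-\rho|^2 \leq |r^2-\rho^2|=O(1)$, which proves the claim for $W_l$. The display now reads $W_l^\top W_l=\rho^2\bv_{l-1}\bv_{l-1}^\top+O(1)$, and for $l \geq 2$ the conservation law turns this into the hypothesis for $l-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

Let $q=\min_i q_i$, $P=\sum_i p_i$ and $\ba=(W_m \cdots W_2)^\top$. Then $\dot W_1=\ba\bz^\top$ and $\bbeta=W_1^\top\ba$. By Lemma~\ref{lem:hull},
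\begin{equation}
\label{eq:two bounds}
	\inner{\bz,\bu} \geq \gamma P \qquad \text{and} \qquad \inner{\bbeta,\bu} \geq q/\gamma~.
\end{equation}

\paragraph{Step 1: The loss tends to zero.}
The zero predictor has loss $n\ell(0)$ and $\cl$ is non-increasing, so $\norm{\bbeta}$ is bounded away from $0$ for $t \geq t_0$. The same then holds for $\norm{\ba}$: when $\rho$ exceeds a large constant, Eq.~\ref{eq:product} gives $\norm{\ba} \geq 1$, and otherwise $W_1=O(1)$ and $\norm{\ba} \geq \norm{\bbeta}/\norm{W_1}$. Hence there is $c>0$ such that for $t \geq t_0$,
\[
	-\dot\cl \geq \norm{\dot W_1}^2=\norm{\ba}^2\norm{\bz}^2 \geq cP^2 \geq c\,\ell'(q)^2~.
\]
If $\cl$ had a positive limit, then $q$ would be bounded above, since $\cl \leq n\ell(q)$. The display would then give $\cl \to -\infty$, which is impossible. Thus $\cl \to 0$ and $q \to \infty$. So $\norm{\bbeta} \to \infty$, and $\rho \to \infty$ by Lemma~\ref{lem:rank one}. From now on $t$ is large enough that $q>0$ and $\rho \geq 1$.

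\paragraph{Step 2: The vector $\bv_0$ converges to $\bu$.}
By Eq.~\ref{eq:tail} and the inequality $se^{-s} \leq \frac12$, for every $i$ we have
\[
	p_i(q_i-q) \leq e^{-q}\,(q_i-q)e^{-(q_i-q)} \leq \tfrac12e^{-q} \leq P~.
\]
Using this bound in the first line below, and Eq.~\ref{eq:two bounds} in the second, we get
\begin{align*}
	\frac12\frac{d}{dt}\norm{W_1}^2 &= \inner{\bbeta,\bz}=\sum_i p_iq_i \leq (q+n)P~,\\
	\frac12\frac{d}{dt}\norm{W_1\bu}^2 &= \inner{\bbeta,\bu}\inner{\bz,\bu} \geq qP~.
\end{align*}
Fix $\epsilon>0$. Integrating from a time after which $q \geq n/\epsilon$ gives $\norm{W_1}^2 \leq (1+\epsilon)\norm{W_1\bu}^2+C_\epsilon$ for a constant $C_\epsilon$. Dividing by $\rho^2$ and using Lemma~\ref{lem:rank one}, we obtain $1 \leq (1+\epsilon)\inner{\bv_0,\bu}^2+o(1)$. Hence $|\inner{\bv_0,\bu}| \to 1$. Since $\bbeta/\rho^m=\bv_0+o(1)$ by Eq.~\ref{eq:product}, and $\inner{\bbeta,\bu}>0$, the sign is eventually positive. Therefore $\bv_0 \to \bu$ and $q/\rho^m \to \gamma$.

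\paragraph{Step 3: The other vectors $\bv_l$ converge.}
Eq.~\ref{eq:flow} with $l=m$ gives $\rho\dot\rho=\inner{\bbeta,\bz} \geq qP>0$. Since $\bz=O(P)$ and $q/\rho^m \to \gamma$, it follows that $\rho^{m-1}\norm{\bz}=O(\dot\rho)$. For $l \geq 2$, substitute Eq.~\ref{eq:product} into Eq.~\ref{eq:flow}, and then use $\rho\,\bv_l\bv_{l-1}^\top=W_l+O(1)$:
\[
	\dot W_l=\rho^{m-1}\inner{\bv_0,\bz}\,\bv_l\bv_{l-1}^\top+O(\rho^{m-2}\norm{\bz})
	=\rho^{m-2}\inner{\bv_0,\bz}\,W_l+O(\dot\rho/\rho)~.
\]
The derivative of $W_l/\norm{W_l}$ is the component of $\dot W_l$ orthogonal to $W_l$, divided by $\norm{W_l}=\rho+O(1)$. So for large $t$,
\[
	\frac{d}{dt}\frac{W_l}{\norm{W_l}}=O\Big(\frac{\dot\rho}{\rho^2}\Big)~, \qquad \text{while} \qquad \int_T^\infty\frac{\dot\rho}{\rho^2}\,dt=\frac{1}{\rho(T)}<\infty~.
\]
Thus $W_l/\norm{W_l}=\bv_l\bv_{l-1}^\top+o(1)$ converges for every $l \geq 2$. As $\bv_m=1$, the vectors $\bv_{m-1},\ldots,\bv_1$ converge in turn.

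\paragraph{Step 4: The limit is a global optimum.}
Let $\bar\bv_l=\lim_{t \to \infty}\bv_l$, so that $\bar\bv_0=\bu$. By Lemma~\ref{lem:rank one}, $\btheta/\rho \to [\bar\bv_l\bar\bv_{l-1}^\top]_{l=1}^m$. Hence $\btheta$ converges in direction to $\tilde\btheta=\gamma^{-1/m}[\bar\bv_l\bar\bv_{l-1}^\top]_{l=1}^m$. This point has predictor $\bu/\gamma$, so it is feasible, and $\norm{\tilde\btheta}^2=m\gamma^{-2/m}$. If $\btheta'$ is any feasible point, then its predictor satisfies $\norm{\bbeta'} \geq \inner{\bbeta',\bu} \geq 1/\gamma$ by Lemma~\ref{lem:hull}, and Eq.~\ref{eq:amgm} gives $\norm{\btheta'}^2 \geq m\gamma^{-2/m}$. \qed

\subsection{Proof of Theorem~\ref{thm:relu}}
\label{app:relu}

Write $\bw_1=(a,b)$ and $v=v_1$. The conditions that $U$ places on the first neuron are $v>0$ and $|a|<b/4$. On $U$ the two margins are $q_1=v(b/4+a)$ and $q_2=v(b/4-a)$. Hence, while the flow is in $U$, the weights $\bw_2,v_2$ are constant, and with $p_i=-\ell'(q_i)>0$ we have
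\[
	\dot a=v(p_1-p_2)~, \qquad \dot b=\frac{v(p_1+p_2)}{4}~, \qquad v\dot v=p_1q_1+p_2q_2=a\dot a+b\dot b~.
\]
So $b$ and $v$ increase, and $a\dot a \leq 0$ because $-\ell'$ is decreasing. None of the strict inequalities that define $U$ can therefore become tight, and the flow stays in $U$ forever.

Since $a$ is bounded, the last equation gives $v^2=b^2+O(1)$. If $b$ were bounded, then $q_1$ would be bounded and $\dot b \geq v(0)p_1/4$ would be bounded away from $0$, a contradiction. Thus $b \to \infty$ and $v/b \to 1$. It follows that $q_1,q_2 \to \infty$, so $\cl \to 0$, and that $2\btheta/b$ converges to the point $\tilde\btheta$ given by
\[
	\tilde\bw_1=(0,2)~, \qquad \tilde\bw_2=\zero~, \qquad \tilde\bv=(2,0)~.
\]

Both margins of $\tilde\btheta$ equal $1$. The gradient of $v_2\sigma(\inner{\bw_2,\bx_i})$, where it exists, tends to zero as $(\bw_2,v_2) \to \zero$. So $\partial^\circ\Phi(\tilde\btheta;\bx_i)$ consists of the single point $[2\bx_i,\zero,(\frac12,0)]$. These two points sum to $\tilde\btheta/2$, and thus $\tilde\btheta$ is a KKT point with $\lambda_1=\lambda_2=2$.

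Finally, for $0<s \leq \frac12$ define $\btheta_s$ by $\bw_1=(s^2,2-4s^2)$, $\bw_2=(-2s,0)$ and $\bv=(2,2s)$. Then
\[
	\Phi(\btheta_s;\bx_1)=1~, \qquad \Phi(\btheta_s;\bx_2)=(1-4s^2)+4s^2=1~, \qquad \norm{\btheta_s}^2=8-8s^2+17s^4<8=\norm{\tilde\btheta}^2~.
\]
Since $\btheta_s \to \tilde\btheta$ as $s \to 0$, the point $\tilde\btheta$ is not a local optimum. \qed

\subsection{Proof of Theorem~\ref{thm:kkt}}
\label{app:kkt proof}

Let $\btheta$ be a KKT point, and now set $\bz=\sum_i\lambda_i\bx_i$ and $\Lambda=\sum_i\lambda_i$. Complementary slackness gives $\Phi(\btheta;\bz)=\Lambda$. Stationarity says that $W_l=\ba_l\bh_{l-1}^\top$, where $\ba_l=(W_m \cdots W_{l+1})^\top$ and $\bh_l=W_l \cdots W_1\bz$. Therefore, for every $l \in [m]$,
\[
	\norm{W_l}^2=\ba_l^\top W_l\bh_{l-1}=\Phi(\btheta;\bz)=\Lambda~, \qquad \norm{\bh_l}=\norm{\ba_l}\,\norm{\bh_{l-1}}^2=\norm{W_l}\,\norm{\bh_{l-1}}~.
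\]
So $\norm{\btheta}^2=m\Lambda$ and $\Lambda=\norm{\bh_m}=\Lambda^{m/2}\norm{\bz}$. A feasible point is non-zero, and hence $\Lambda>0$ and $\bz \neq \zero$. For any feasible $\btheta'$, Eq.~\ref{eq:amgm} now gives
\[
	\Lambda^{m/2}\norm{\bz}=\Lambda \leq \sum_i\lambda_i\Phi(\btheta';\bx_i)=\Phi(\btheta';\bz) \leq \big(\norm{\btheta'}^2/m\big)^{m/2}\norm{\bz}~.
\]
Thus $\norm{\btheta'}^2 \geq m\Lambda=\norm{\btheta}^2$. \qed

\end{document}
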